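# GAUSSIAN-SUM LIMITS OF APPROXIMATE BAYESIAN COMPRESSED SENSING: A TRANSITION AT EXPONENT 4/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ABCS scheme replaces the posterior of a semi-Gaussian prior by the output of one Kalman filter. We ask how far it can be improved by a bank of filters, that is, by a Gaussian mixture with unrestricted means and covariances. Consider priors proportional to $\exp(-c\|\beta\|_1^\alpha)$ on $\mathbb R^n$ with $\alpha\ge1$, $m=o(n)$ linear measurements in Gaussian noise, and the mean total variation error for data drawn from the model. If $\alpha\le4/3$, the optimal error falls from 1 to 0 as the bank size crosses $e^{\kappa n}$, where $\kappa=0.2162\ldots$ is explicit. For every $\alpha>4/3$, a vanishing error requires a strictly larger exponent. For the semi-Gaussian prior, $\alpha=2$, the error stays between 0.05 and 0.2 at exponents slightly above $\kappa$, and it vanishes above $\kappa+\frac14\log2$. A second part treats arbitrary data, still with $m=o(n)$. It shows that every mixture with exponent below $\kappa$ has a Kullback-Leibler divergence from the semi-Gaussian posterior that grows at least linearly in $n$.

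## 1. INTRODUCTION

Compressed sensing (CS) recovers sparse vectors from few linear measurements [1, 2]. Its Bayesian version [3] aims at the whole posterior probability density function (pdf), which usually has to be approximated. Carmi, Gurfil, Kanevsky and Ramabhadran [4] proposed the semi-Gaussian prior $\exp(-\|\beta\|_1^2/2\sigma^2)$ for this purpose. They imposed it through fictitious scalar observations in a Kalman filter, and bounded the Kullback-Leibler (KL) divergence of the resulting Gaussian from the exact posterior.

The classical way to improve a Gaussian filter while keeping its closed form is to run several in parallel [5]. The Laplace prior suits this approach because it is a Gaussian scale mixture [6, 7]. Its posterior is an explicit continuous mixture, as developed by Flock et al. [8]. The semi-Gaussian prior is at most a constant times a Laplace pdf of matching scale, so one might expect it to need about as many filters.

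The closest quantitative results on finite mixtures address other regimes. Li and Barron [9] and Huix et al. [10] give upper bounds with target-dependent constants. The latter treat the KL direction of [4], for components sharing one isotropic covariance. Ma, Wu and Yang [11] find the optimal number of components for one-dimensional location mixtures as the accuracy improves. The soft covering method of Wyner [12] and Han and Verdú [13] discretizes a given product mixture at an exponent equal to a mutual information. We use that method, and its exponent for the Laplace scale mixture is our constant $\kappa$. None of these results limits what unrestricted Gaussians can do for the posterior of [4].

Here we show that the expectation above is false, and we locate the point at which it fails. For priors $\exp(-c\|\beta\|_1^\alpha)$, $m=o(n)$ measurements and model-generated data, the Laplace exponent gives a vanishing total variation error **if and only if $\alpha\le4/3$**. An accurate semi-Gaussian posterior therefore needs exponentially more filters than a Laplace posterior. We also construct a bank that attains a vanishing error, using one fictitious observation per filter. The second part extends the lower bound $\kappa$ for the semi-Gaussian posterior to every data vector, including data produced by sparse signals.

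## 2. BANKS OF KALMAN FILTERS

This section states the problem, gives the construction, and then bounds the performance of all possible banks.

### 2.1. Bayesian Model

Let

$$y=H\beta+\mathcal N(0,R),\qquad p_0(\beta)\propto\exp\left(-\frac{\|\beta\|_1^\alpha}{\alpha\sigma^\alpha}\right),\tag{1}$$

where $H\in\mathbb R^{m\times n}$, $m\ge1$, $R\succ0$ and $\sigma>0$. The exponent $\alpha\ge1$ is fixed, while $m,H,R,\sigma$ may vary arbitrarily with $n$. The cases $\alpha=1$ and $\alpha=2$ are the Laplace and semi-Gaussian priors. The $k$ repeated observations of [4] reduce to (1) by averaging them and replacing $R$ with $R/k$.

Let $\mathcal G(\rho)$ be the set of mixtures of at most $e^{\rho n}$ nondegenerate Gaussians, and call $\rho>0$ the *rate*. With $y$ drawn from (1), define

$$e_n(\rho)=E\inf_{q\in\mathcal G(\rho)}\mathrm{TV}\big(q,\ p(\cdot\mid y)\big),\tag{2}$$

where TV is half the $L^1$ distance. The weights, means and covariances may all depend on $y$. Writing $\gamma$ for Euler's constant, put

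$$\kappa=\frac{1+\gamma-\log\pi}{2}=0.21624\ldots,\qquad \delta=\max\left\{0,\ \frac34-\frac1\alpha\right\}.$$

Rescaling $\beta$ preserves Gaussian mixtures. In this section and in Appendices A and B we therefore assume $\sigma^\alpha=n^{\alpha-1}$.

### 2.2. One Fictitious Observation per Filter

The construction has parameters $\theta\in(0,1)$ and $0\le a<1/v$, where

$$v=\frac{1+2\theta^2}{3-2\theta^2}.$$

Given vectors $\tau$ and $\mu$, define the affine function

$$\Xi(\beta)=\frac{1}{(3-2\theta^2)\sqrt n}\sum_{i=1}^n\left(\tau_i-4+2\theta+\frac{4\mu_i\beta_i-2\mu_i^2}{\tau_i}\right).\tag{3}$$

**Algorithm 1** Randomized filter bank

1. For each of $K$ filters, independently draw exponential variables $\tau_1,\dots,\tau_n$ of mean 2, and then $\mu_i\sim\mathcal N(0,(1-\theta)\tau_i)$.
2. Initialize the filter at $\mathcal N(\mu,\theta\operatorname{diag}\tau)$, with weight $1/K$.
3. If $a>0$, process the fictitious observation $0=\Xi(\beta)+\mathcal N(0,a^{-1}-v)$.
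4. Process $y$.

In steps 3 and 4, each weight is multiplied by the filter's predictive density of the observation, and the weights are renormalized.

**Theorem 1 (Achievable Rates)** *Let $m,H,R$ be arbitrary.*

*(i) If $1\le\alpha<4$ and $\rho>\kappa+\frac14\log\frac1{1-2\delta}$, then $e_n(\rho)\to0$.*

*(ii) If $\alpha=2$ and $\rho>\kappa$, then $\limsup e_n(\rho)\le0.2$.*

*Both bounds are attained by Algorithm 1 with suitable parameters.*

Appendix A contains the proof.

### 2.3. A Lower Bound for Every Bank

Let $Q(L)=e^{-L}(1+L+L^2/2+L^3/6)$.

**Theorem 2 (Error Floor)** *Let $\alpha\ge1$ and $m=o(n)$, with $H$ and $R$ arbitrary.*

*(i) If $\rho<\kappa$, then $e_n(\rho)\to1$.*

*(ii) For every $\rho>0$ and $L>0$,*

$$\liminf_{n\to\infty}e_n(\rho)\ge\frac12\sup_{t\ge0}\left(e^{-(2+8/\alpha)t}-e^{-bt}\right),\qquad b=8-8Q(L)-\tfrac43L^4(\rho-\kappa).\tag{4}$$

Appendix B contains the proof. For $\alpha>4/3$, the right side of (4) is positive whenever $\rho-\kappa<6L^{-4}(\delta-Q(L))$. Since $Q(L)\to0$ as $L\to\infty$, the two theorems give the main result.

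**Corollary 1 (Transition at 4/3)** *Let $m=o(n)$ and $\kappa^*=\inf\{\rho:e_n(\rho)\to0\}$. Then $\kappa^*=\kappa$ if and only if $\alpha\le4/3$. For $4/3<\alpha<4$,*

$$0<\sup_{L>0}\frac{6(\delta-Q(L))}{L^4}\ \le\ \kappa^*-\kappa\ \le\ \frac14\log\frac1{1-2\delta}.\tag{5}$$

### 2.4. Discussion

Take $\alpha=2$. Choosing $L$ large and then $\rho-\kappa$ small brings $b$ close to 8. The right side of (4) then approaches $27/512>0.05$. Hence, for some $\epsilon_0>0$ and all sequences with $m=o(n)$, the limit points of $e_n(\rho)$ are as follows.

| Rate | Laplace | Semi-Gaussian |
|---|---|---|
| $\rho<\kappa$ | 1 | 1 |
| $\kappa<\rho<\kappa+\epsilon_0$ | 0 | in $[0.05,\,0.2]$ |
| $\rho>\kappa+\frac14\log2=0.3895\ldots$ | 0 | 0 |

By Pinsker's inequality, the floor in the middle row also keeps the KL divergence away from zero.

Near the transition, the two sides of (5) agree up to logarithms. The choice $L=2\log(1/\delta)$ shows that $\kappa^*-\kappa=\delta^{1+o(1)}$ as $\alpha\downarrow4/3$. At $\alpha=2$ they are far apart. Taking $L=6$ gives $0.00045<\kappa^*-\kappa<0.174$, and we do not determine $\kappa^*$ more precisely.

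### 2.5. Simple Example

The value $4/3$ can be seen with $H=0$. Under the prior, the statistic $n^{-1/2}(\|\beta\|_2^2-2n)$ is asymptotically normal with variance $4+16/\alpha$, as shown in Appendix B. A typical component $\mathcal N(0,\operatorname{diag}\tau)$ of the Laplace scale mixture gives this statistic the variance $2n^{-1}\sum_i\tau_i^2\to16$.

Mixing components cannot narrow this spread, and $16\le4+16/\alpha$ holds exactly when $\alpha\le4/3$. The semi-Gaussian prior asks for variance 12. Appendix B shows that arbitrary means and correlations cannot remove this obstruction without raising the rate.

## 3. ARBITRARY OBSERVATIONS

In CS the signal is usually not drawn from the prior. Atypical data can skew the posterior coordinates until they are almost one-sided. The next result shows that this never lowers the required rate below $\kappa$.

**Theorem 3 (Every Data Vector)** *Let $\alpha=2$, $m=o(n)$ and $\rho<\kappa$. There are constants $c,C>0$, depending only on $\rho$, such that for all large $n$, all $H,R,\sigma,y$, and all $q\in\mathcal G(\rho)$,*

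$$\mathrm{KL}\big(q\,\|\,p(\cdot\mid y)\big)\ge cn,\qquad \mathrm{TV}\big(q,p(\cdot\mid y)\big)\ge1-C/n.\tag{6}$$

Appendix C contains the proof. The theorem covers every proper Gaussian returned by ABCS, whatever the number of observations and of fictitious updates. Thus, when $m=o(n)$, the divergence in Theorem 2 of [4] cannot be made sublinear in $n$, even with $1.24^n$ optimally chosen filters.

## 4. CONCLUSIONS

With $m=o(n)$ measurements, Gaussian sums of rate below $\kappa$ fail to approximate the semi-Gaussian posterior for every data vector. For model-generated data, rates just above $\kappa$ give a moderate error that cannot vanish. This floor appears for the priors (1) precisely when $\alpha>4/3$. The exact value of $\kappa^*$ at $\alpha=2$ remains open, as do matching lower bounds for $m$ proportional to $n$.

# Appendix

Throughout, $Z$ is standard normal and $|\cdot|$ is the Euclidean norm. We write

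$$c_0=-E\log|Z|=\tfrac12(\gamma+\log2),\qquad h_0=c_0-\gamma.$$

If $\tau$ is exponential with mean 2, then $\frac12E\log\tau=h_0$. Moreover,

$$\kappa=\log(2e)-\tfrac12\log(2\pi e)-h_0.\tag{7}$$

## A. PROOF OF THEOREM 1

**Proof** *Comparison with the Laplace pdf.* Put

$$\ell(\beta)=2^{-n}e^{-\|\beta\|_1},\qquad \Delta=\frac{\|\beta\|_1-n}{\sqrt n},\qquad f_a=\sqrt{1+a}\,e^{-a\Delta^2/2}\,\ell.$$

The ratio $p_0/\ell$ is proportional to $\exp(-n\varphi(\|\beta\|_1/n))$, where $\varphi(t)=t^\alpha/\alpha-t+1-1/\alpha\ge0$. We have $\varphi(1+u)=(\alpha-1)u^2/2+O(|u|^3)$, and $\Delta$ is asymptotically standard normal under $\ell$. Bounded convergence gives

$$p_0\le C\ell,\qquad \|p_0-f_{\alpha-1}\|_{L^1}\to0.\tag{8}$$

*An unbiased estimate of $|X|-1$.* Let $\tau$ be as above, and let $U\sim\mathcal N(0,1-\theta)$ and $V\sim\mathcal N(0,\theta)$, all independent. Put $Z=U+V$, $X=\sqrt\tau Z$ and $\mu=\sqrt\tau U$.

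Then $X$ has pdf $\frac12e^{-|x|}$ [6]. Given $X$, the variable $1/\tau$ is inverse Gaussian with mean $1/|X|$ and shape 1 [7]. Hence

$$E[\tau-2\mid X]=E[Z^2-1\mid X]=|X|-1.$$

The summand of (3), apart from the factor $n^{-1/2}$, is

$$\xi=\frac{\tau-2+2(Z^2-V^2-1+\theta)}{3-2\theta^2}.$$

Since $E[V^2\mid\tau,Z]=\theta^2Z^2+\theta(1-\theta)$, we obtain $E[\xi\mid X]=|X|-1$. Since $\mathrm{Var}(U^2+2UV)=2(1-\theta^2)$, we also obtain $\mathrm{Var}\,\xi=4/(3-2\theta^2)$. As $\mathrm{Var}|X|=1$, it follows that $E\,\mathrm{Var}(\xi\mid X)=v$.

Take $n$ independent copies, and write $\beta=(X_i)$ and $W=(\tau_i,\mu_i)_i$. Let

$$G(W,\beta)=\exp\left(-\frac{\Xi(\beta)^2}{2(a^{-1}-v)}\right),$$

with $G=1$ if $a=0$. Given $\beta$, the difference $\Xi-\Delta$ is a normalized sum of independent centered variables. By the law of large numbers, its conditional variance tends to $v$ and Lindeberg's condition holds. The central limit theorem and the bound $0\le G\le1$ give

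$$E[G\mid\beta]-\sqrt{1-av}\,e^{-a\Delta^2/2}\to0\quad\text{in }L^1(\ell).\tag{9}$$

*Soft covering* [12, 13]. Let $N_W$ be the pdf of $\mathcal N(\mu,\theta\operatorname{diag}\tau)$. After step 3, the bank $q_0$ is the normalization of

$$\hat f(\beta)=K^{-1}\sum_{j=1}^KN_{W^j}(\beta)\,G(W^j,\beta).$$

The mean of $\hat f$ over the draws is $\ell(\beta)E[G\mid\beta]$. Split each summand according to whether $N_W(\beta)\le\Lambda\ell(\beta)$. The average of the truncated parts has variance at most $\Lambda\ell(\beta)^2/K$. Therefore

$$E\|\hat f-E\hat f\|_{L^1}\le\sqrt{\Lambda/K}+2\Pr\big(N_W(\beta)>\Lambda\ell(\beta)\big).$$

The variable $\log(N_W/\ell)$ is a sum of $n$ i.i.d. integrable terms. By (7), their mean is $I=\kappa+\frac12\log(1/\theta)$. If $\rho>I$, take $K=\lfloor e^{\rho n}\rfloor$ and $\Lambda=e^{(\rho+I)n/2}$. Both error terms vanish, and (9) gives $\|q_0-f_a\|_{L^1}\to0$ in probability.

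*Passing to the posterior.* Step 4 returns the exact posterior $q(\cdot\mid y)$ of the prior $q_0$. Let $p(\beta,y)$ and $q(\beta,y)$ be the two joint pdfs. The triangle inequality gives

$$E\|p(\cdot\mid y)-q(\cdot\mid y)\|_{L^1}\le\|p(\beta,y)-q(\beta,y)\|_{L^1}+\|p(y)-q(y)\|_{L^1}\le2\|p_0-q_0\|_{L^1}.$$

For (i), take $a=\alpha-1$. The condition $av<1$ reads $\theta^2<2/\alpha-1/2$. Every $\theta^2<1-2\delta$ is thus admissible, and (8) proves the claim.

For (ii), take $a=1/3$, which is admissible for every $\theta<1$. Then $\mathrm{TV}(q_0,p_0)$ tends to $\mathrm{TV}(\mathcal N(0,\frac34),\mathcal N(0,\frac12))<0.098$. Twice this number is below 0.2. *QED.*

## B. PROOF OF THEOREM 2

### B.1. Two Auxiliary Facts

Let $A$ have $n$ columns and $m'=o(n)$ rows. Choose the column set $J$ that maximizes $\det(A_J^TA_J)$, counting the empty determinant as 1. The number $\mathcal D(A)=\det(I+AA^T)$ is the sum of these determinants over all column sets. At most $\sum_{j\le m'}\binom nj=e^{o(n)}$ of them are nonzero. Hence

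$$|J|\le m',\qquad \det(A_J^TA_J)\ge e^{-o(n)}\mathcal D(A).\tag{10}$$

For $|g|<1$, define the asymmetric Laplace pdf

$$\ell_g(x)=\tfrac12e^{-D_g(x)},\qquad D_g(x)=\frac{|x|-gx}{1-g^2}.$$

Under $\ell_g$, the variable $D_g$ is standard exponential. Also $Ex=2g$, $E|x|\le2$ and $\mathrm{Var}\,x\le4$.

The *pivots* $s_1,\dots,s_d$ of a Gaussian on $\mathbb R^d$ are the diagonal entries of the Cholesky factor of its covariance. Given the earlier coordinates, $x_i$ is normal with standard deviation $s_i$.

**Lemma 1** *Fix $\rho,\eta,C_0>0$, $\omega\in\mathbb R$, $M\in(0,\infty]$ and a function $F$. Let $d/n\to1$ and $\nu=\prod_{i\le d}\ell_{g_i}$. Suppose that functions $\psi_i$ satisfy:*

*(a) $|\psi_i(x)|\le C_0(1+|x|+|\log|x||)$ and $\int\psi_i\ell_{g_i}\le h_0-\omega+2\eta$;*

*(b) for all $\mu\in\mathbb R$ and $s>0$, the variable $Y=\min\{\psi_i(\mu+sZ)-\log s+F(s),\,M\}$ has $EY\ge-\eta$ and $\mathrm{Var}\,Y\le C_0$.*

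*Then, for large $n$ and any collection of at most $e^{\rho n}$ Gaussians on $\mathbb R^d$, there is a set $S$ with $\nu(S^c)\le e^{-cn}$ and the following property. Each Gaussian either gives $S$ mass at most $C/n$, or has pivots satisfying*

$$\frac1d\sum_iF(s_i)\ge\omega+\kappa-\rho-8\eta.\tag{11}$$

*The constants $c,C>0$ depend only on the fixed parameters.*

**Proof** Let $S_0$ be the set on which

$$\sum_iD_{g_i}(x_i)\ge(1-\eta)d,\qquad \sum_i\psi_i(x_i)\le(h_0-\omega+3\eta)d.$$

Since $\ell_g(x)\le\frac12e^{-|x|/2}$, all summands are uniformly subexponential. Bernstein's inequality shows that $\nu(S_0^c)$ is exponentially small. On $S_0$ the pdf $\nu$ is at most $(2e)^{-d}e^{\eta d}$.

Call a Gaussian *narrow* if $\sum_i\log s_i\le(h_0+\kappa-\rho-3\eta)d$. Its ellipsoid of squared Mahalanobis radius $(1+2\eta)d$ carries mass at least $1-C/n$. This ellipsoid has volume at most $(2\pi e)^{d/2}e^{\eta d}\prod_is_i$. By (7), its intersection with $S_0$ has $\nu$-measure at most $e^{-(\rho+\eta)d}$.

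Obtain $S$ by removing the ellipsoids of all narrow Gaussians from $S_0$. A union bound gives $\nu(S^c)\le e^{-cn}$, and each narrow Gaussian gives $S$ mass at most $C/n$.

Now take a Gaussian that is not narrow and violates (11). Reveal its coordinates in order, and let $Y_i$ be the variable in (b) at step $i$. Then

$$\sum_i\psi_i(x_i)\ge\sum_iY_i+(h_0-\omega+5\eta)d.$$

Membership in $S$ thus forces $\sum_iY_i\le-2\eta d$. The conditional means of the $Y_i$ are at least $-\eta$, and their conditional variances are at most $C_0$. Chebyshev's inequality for the centered martingale bounds this probability by $C_0/(\eta^2d)$. *QED.*

### B.2. Main Argument

**Proof** *Removing $o(n)$ coordinates.* Whiten the noise so that $R=I$. Choose $J$ by (10) with $A=H$, and put $x=\beta_{J^c}$, $d=n-|J|$ and $\nu=\ell_0^{\otimes d}$. Using $p_0\le C\ell$ and integrating the Gaussian likelihood over $\beta_J$ gives

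$$p(x,y)\le C\nu(x)\det(H_J^TH_J)^{-1/2}\le e^{o(n)}\mathcal D(H)^{-1/2}\nu(x).$$

Also by $p_0\le C\ell$, we have $E[y^T(I+HH^T)^{-1}y]\le2Cm$. So $y$ lies, with probability $1-o(1)$, in the ellipsoid where this quadratic form is at most $n$. Its volume $\mathcal V$ is at most $(2\pi en/m)^{m/2}\mathcal D(H)^{1/2}$.

The part of the ellipsoid on which $p(y)\le1/(n\mathcal V)$ has probability at most $1/n$. Hence, with probability $1-o(1)$,

$$p(x\mid y)\le e^{o(n)}\nu(x)\quad\text{for all }x.\tag{12}$$

Marginalization preserves Gaussian mixtures and does not increase TV. It therefore suffices to compare the laws of $x$. Whenever (12) holds, every set $S$ supplied by Lemma 1 has posterior mass $1-o(1)$.

*Part (i).* Apply the lemma with $\psi_i(x)=\log|x|+c_0$, $F=0$, $\omega=0$ and $M=\infty$. Condition (a) holds because $\int\psi_i\ell_0=h_0$. Condition (b) holds because $|\mu+sZ|$ stochastically dominates $|sZ|$, and $\sup_u\mathrm{Var}\log|u+Z|<\infty$. If $8\eta<\kappa-\rho$, then (11) is impossible. Thus $q(S)\le C/n$, which proves (i).

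*Part (ii).* Take $M=\infty$ and

$$\chi(x)=\tfrac14\min\{(x/L)^4,1\},\qquad \psi_i(x)=\log|x|+c_0-\chi(x),\qquad F(s)=E\chi(sZ).$$

The function $\psi_i$ is even and nondecreasing in $|x|$, and $\chi$ is bounded. Condition (b) follows as before. Condition (a) holds with

$$\omega=\int\chi\,\ell_0=L^{-4}\int_0^Lx^3e^{-x}dx=6L^{-4}(1-Q(L)).$$

Let $T=d^{-1/2}\sum_i(x_i^2-2)$ and fix $t$. For a Gaussian with any mean and with covariance $\Sigma$, the characteristic function of a noncentral quadratic form satisfies

$$|Ee^{itT}|\le\det\left(I+\frac{4t^2}{d}\Sigma^2\right)^{-1/4}\le\prod_i\left(1+\frac{4t^2s_i^4}{d}\right)^{-1/4}.\tag{13}$$

The second step uses Weyl's inequality [14]. It states that if $f$ is increasing and $f(e^u)$ is convex in $u$, then the sum of $f$ over the moduli of a matrix's eigenvalues is at most its sum over the singular values. We apply it to the Cholesky factor of $\Sigma$, with $f(s)=\log(1+4t^2s^4/d)$.

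We have $s^4\ge\frac43L^4F(s)$ and $0\le F\le\frac14$. For a Gaussian satisfying (11), inequality (13) therefore yields, uniformly,

$$|Ee^{itT}|\le e^{-b_\eta t^2}+o(1),\qquad b_\eta=b-\tfrac{32}3L^4\eta.$$

Use the test function $\frac12(1+\cos tT)\mathbf 1_S$, which takes values in $[0,1]$. Under either alternative of Lemma 1, a component gives it mean at most $\frac12(1+e^{-b_\eta t^2})+o(1)$. Whenever (12) holds, every $q\in\mathcal G(\rho)$ thus satisfies

$$\mathrm{TV}(q,p(\cdot\mid y))\ge\tfrac12\left(E[\cos tT\mid y]-e^{-b_\eta t^2}\right)-o(1).\tag{14}$$

It remains to average over $y$. Under $\ell$, the pair $(\Delta,T)$ is asymptotically normal with variances 1 and 20 and covariance 4. In the limit, $T$ is $4\Delta$ plus an independent $\mathcal N(0,4)$ variable.

By (8), passing to $p_0$ changes the limiting variance of $\Delta$ to $1/\alpha$ and leaves the independent term unchanged. Hence $T$ converges in law to $\mathcal N(0,4+16/\alpha)$, and

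$$E\cos tT\to e^{-(2+8/\alpha)t^2}.$$

Average (14), let $\eta\to0$, and optimize over $t^2$ to obtain (4). *QED.*

## C. PROOF OF THEOREM 3

We first dominate a large marginal of the posterior by a product of asymmetric Laplace pdfs. We then supply test functions for Lemma 1.

### C.1. Reduction to a Product

**Lemma 2** *Let $\alpha=2$ and $m=o(n)$. For all $H,R,\sigma,y$, there are a set $J$ with $|J|\le m+1$, numbers $g_i\in(-1,1)$, and a coordinatewise rescaling $x$ of $\beta$ such that*

$$p(x_{J^c}\mid y)\le e^{o(n)}\prod_{i\notin J}\ell_{g_i}(x_i).$$

*The term $o(n)$ depends only on $m$ and $n$.*

**Proof** Let $R=I$. We use a saddlepoint tilt in the manner of [15]. Over the region $\lambda>\|H^Tu\|_\infty$, minimize

$$\tfrac12|u|^2-u^Ty+\tfrac12\sigma^2\lambda^2+\sum_i\log\frac{2\lambda}{\lambda^2-(H^Tu)_i^2}.$$

This function diverges at the boundary and at infinity, so it has an interior minimizer. Put

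$$g=H^Tu/\lambda,\qquad x_i=\lambda(1-g_i^2)\beta_i,\qquad D=\lambda(\|\beta\|_1-g^T\beta)=\sum_iD_{g_i}(x_i).$$

Let $\nu=\prod_{i\le n}\ell_{g_i}$, and let bars denote means under $\nu$. The stationarity equations are

$$u=y-H\bar\beta,\qquad \lambda\sigma^2=E_\nu\|\beta\|_1=g^T\bar\beta+n/\lambda.$$

Since $g_i\bar\beta_i\ge0$, we get $\lambda\sigma\ge\sqrt n$. Completing squares gives

$$p(x\mid y)=\frac{\nu(x)}{\mathcal Z}\exp\left(-\frac12\left|A(x-\bar x)+\frac{D-n}{\lambda\sigma}\mathbf e\right|^2\right).\tag{15}$$

Here $A$ has $m'=m+1$ rows and is defined by $Ax=(H\beta,\ g^T\beta/\sigma)$. The vector $\mathbf e$ is the last unit vector. Choose $J$ by (10), and let $D_J$ be the part of $D$ indexed by $J$.

*The numerator.* For fixed $x_{J^c}$, the vector in (15) has the form $w=A_Jx_J-z+D_J\mathbf e/(\lambda\sigma)$ with $z$ fixed. Since $\frac12|w|^2\ge\sqrt{m'}\,|w|-m'/2$ and $\sqrt{m'}\le\lambda\sigma$,

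$$D_J+\tfrac12|w|^2\ge\sqrt{m'}\,|A_Jx_J-z|-m'/2.$$

On $\mathbb R^{|J|}$ we have $\sqrt{m'}\,|\cdot|\ge\|\cdot\|_1$. Integration over $x_J$ therefore contributes at most

$$e^{m'/2}\,2^{m'}\det(A_J^TA_J)^{-1/2}\le e^{o(n)}\mathcal D(A)^{-1/2}.$$

*The normalizer.* It remains to show that $\mathcal Z\ge e^{-o(n)}\mathcal D(A)^{-1/2}$. Put $\mathcal Z_0=E_\nu e^{-|A(x-\bar x)|^2}$. This equals $\pi^{m'/2}f(0)$, where $f$ is the pdf of $A(x-\bar x)+\mathcal N(0,I/2)$.

The pdf $f$ is log-concave and centered, with covariance at most $4(I+AA^T)$. By Jensen's inequality, $-\log f(0)$ is at most its entropy. The Gaussian maximum entropy bound then gives

$$\mathcal Z_0\ge(8e)^{-m'/2}\mathcal D(A)^{-1/2}.$$

Let $\tilde\nu=\nu\,e^{-|A(x-\bar x)|^2}/\mathcal Z_0$. For $|t|\le\frac12$, use $e^{-(1-t)D_J}\le1$ and integrate over $x_J$ first. This gives

$$E_{\tilde\nu}e^{t(D-n)}\le e^{o(n)-tn}(1-t)^{-(n-|J|)}\le e^{o(n)+nt^2}.$$

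By Chernoff's bound, $|D-n|\le o(n)$ with $\tilde\nu$-probability at least $\frac12$. Finally, $\frac12|w_1+w_2|^2\le|w_1|^2+|w_2|^2$ and $\lambda\sigma\ge\sqrt n$ yield

$$\mathcal Z\ge\mathcal Z_0\,E_{\tilde\nu}e^{-(D-n)^2/n}\ge e^{-o(n)}\mathcal Z_0.$$

*QED.*

### C.2. Test Functions for Skewed Coordinates

The pdf $\ell_g$ is a mixture of normals whose means are $g/(1-g^2)$ times their variances [16]. This motivates the functions

$$\phi_\zeta(x)=\log|x|+c_0+\int_0^x\frac{e^{-2\zeta t}-1}{2t}\,dt.$$

**Lemma 3** *For all $\zeta,\mu$ and $s>0$, we have $E\phi_\zeta(\mu+sZ)\ge\log s$. For each $|g|<1$ there is a $\zeta$ with $|\zeta|\le20/9$ and $\int\phi_\zeta\ell_g\le h_0$.*

**Proof** Let $\Phi(\mu,s)=E\phi_\zeta(\mu+sZ)$. In the principal value sense, $\phi_\zeta'(x)=e^{-\zeta x}\cosh(\zeta x)/x$. Absorb $e^{-\zeta x}$ into the Gaussian pdf. Then $\partial_\mu\Phi$ is a positive multiple of the principal value mean of $\cosh(\zeta x)/x$ under $\mathcal N(\mu-\zeta s^2,s^2)$.

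This function is odd and is positive for $x>0$. So $\partial_\mu\Phi$ has the sign of $\mu-\zeta s^2$, and $\Phi(\cdot,s)$ is minimal at $\mu=\zeta s^2$. Along this curve $\partial_\mu\Phi=0$. With $X\sim\mathcal N(\zeta s^2,s^2)$, we get

$$\frac{d}{ds}\Phi(\zeta s^2,s)=\frac{E[X\phi_\zeta'(X)]}{s}=\frac{1+Ee^{-2\zeta X}}{2s}=\frac1s.$$

Since $\Phi(\zeta s^2,s)-\log s\to0$ as $s\to0$, the first claim follows.

For the second claim, assume $g\ge0$ by symmetry. When $\zeta\ge0$ and $2\zeta(1-g)<1$, Frullani's integral gives

$$\int\phi_\zeta\ell_g=h_0+\sum_\pm\frac{1\pm g}{2}\log(1\pm g)-\sum_\pm\frac{1\pm g}{4}\log\big(1\pm2\zeta(1\pm g)\big).$$

For $g\le0.8$, take $\zeta=g/(1-g^2)$. The value is then $h_0+\frac12\log(1-g^2)\le h_0$. For $g>0.8$, take $\zeta=20/9$. The value is then at most $h_0+\log2-0.45\log9+0.05\log9<h_0$. *QED.*

### C.3. Completion

**Proof of Theorem 3** Fix $\eta>0$ with $8\eta<\kappa-\rho$. For each $g_i$ from Lemma 2, take $\zeta_i$ from Lemma 3 and put

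$$\psi_i(x)=\min\{\phi_{\zeta_i}(x),M\}+\eta|x|,$$

where $M\ge1$ is chosen below. We verify Lemma 1 with $F=0$ and $\omega=0$.

The integral in $\phi_{\zeta_i}$ is at least $-\int_0^{|x|}\min\{20/9,1/(2t)\}\,dt$. Consequently,

$$\log|x|+\tfrac\eta2|x|-C_\eta\le\psi_i(x)\le M+\eta|x|,\tag{16}$$

with $C_\eta$ independent of $M$. Together with Lemma 3, this proves (a).

Write $u=\mu/s$. By (16), the variable $Y$ in (b) satisfies

$$Y\ge\min\{\log|u+Z|+\tfrac\eta2s|u+Z|-C_\eta,\ 1\}.$$

Its negative part is therefore uniformly bounded in $L^2$. Since $Y\le M$, its variance is bounded. The right side tends to 1 in probability as $\max\{|u|,s\}\to\infty$. Hence there is a $B\ge1$, independent of $M$, such that $EY\ge0$ whenever $\max\{|u|,s\}\ge B$.

In the remaining region, $Y\ge\min\{Y_0,M-\log B\}$, where $Y_0=\phi_{\zeta_i}(\mu+sZ)-\log s$. There $Y_0$ is uniformly bounded in $L^2$, and $EY_0\ge0$ by Lemma 3. A sufficiently large $M$, depending only on $\eta$, thus gives $EY\ge-\eta$. This proves (b).

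Apply Lemma 1 to the components of the marginal of $q$ on $x_{J^c}$. Alternative (11) is impossible, so $q(S)\le C/n$. Lemma 2 gives $p(S^c\mid y)\le e^{o(n)-cn}$. The TV bound follows. Data processing gives

$$\mathrm{KL}\big(q\,\|\,p(\cdot\mid y)\big)\ge q(S^c)\log\frac1{p(S^c\mid y)}-\log2,$$

which proves (6) after adjusting the constants. *QED.*

## D. REFERENCES

[1] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information", *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[2] D. Donoho, "Compressed sensing", *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[3] S. Ji, Y. Xue, and L. Carin, "Bayesian compressive sensing", *IEEE Trans. Signal Processing*, vol. 56, 2008.

[4] A. Carmi, P. Gurfil, D. Kanevsky, and B. Ramabhadran, "ABCS: Approximate Bayesian compressed sensing", IBM Research Report RC24816, 2009.

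[5] H. W. Sorenson and D. L. Alspach, "Recursive Bayesian estimation using Gaussian sums", *Automatica*, vol. 7, 1971.

[6] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions", *J. Royal Statist. Soc. B*, vol. 36, 1974.

[7] T. Park and G. Casella, "The Bayesian lasso", *J. Amer. Statist. Assoc.*, vol. 103, 2008.

[8] R. Flock, Y. Dong, F. Uribe, and O. Zahm, "Continuous Gaussian mixture solution for linear Bayesian inversion with application to Laplace priors", arXiv:2408.16594, 2024.

[9] J. Q. Li and A. R. Barron, "Mixture density estimation", *NIPS*, 1999.

[10] T. Huix, A. Korba, A. Durmus, and E. Moulines, "Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians", *ICML*, 2024.

[11] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures", arXiv:2404.08913, 2024.

[12] A. D. Wyner, "The common information of two dependent random variables", *IEEE Trans. Inform. Theory*, vol. 21, 1975.

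[13] T. S. Han and S. Verdú, "Approximation theory of output statistics", *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[14] H. Weyl, "Inequalities between the two kinds of eigenvalues of a linear transformation", *Proc. Natl. Acad. Sci. USA*, vol. 35, 1949.

[15] H. E. Daniels, "Saddlepoint approximations in statistics", *Ann. Math. Statist.*, vol. 25, 1954.

[16] S. Kotz, T. J. Kozubowski, and K. Podgórski, *The Laplace Distribution and Generalizations*, Birkhäuser, 2001.
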